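\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On Sampling Nonsymmetric Determinantal Point Processes\\ under Any Number of Partition Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal Point Processes (DPPs) choose a subset of items with probability proportional to a principal minor of a kernel. A symmetric kernel only makes items repel, while a skew-symmetric part lets them attract too. Partition constraints prescribe how many items come from each category. Sampling under an unbounded number of such constraints was recently solved for symmetric kernels, using log-concavity. Nonsymmetric kernels need not be log-concave, and they can encode matchings in non-bipartite graphs.

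We give a sampler and a randomized approximation scheme for nonsymmetric DPPs under any number of partition constraints, or under a regular matroid constraint. The running time is polynomial in the input size and in the size of the skew part relative to the symmetric part. The kernel may be singular or arbitrarily ill-conditioned, and every kernel qualifies once an inverse polynomial ridge is added. For subsets of even size, we also obtain polynomial time for every kernel after a small random perturbation of its skew part.

These results come from a spectral gap bound that holds for all squared-Pfaffian distributions with soft parity constraints. Its short proof tests a Pfaffian identity against a reflection built from product vectors.
\end{abstract}

\section{Introduction}

Many selection tasks call for a random subset whose members go well together. A Determinantal Point Process (DPP) on $m$ items describes this by a kernel $K\in\R^{m\times m}$, and gives each $S\subseteq[m]$ probability proportional to the principal minor $\det(K_S)$ \cite{KT12}. Symmetric positive semidefinite kernels model diversity. Nonsymmetric kernels with $K+K^\top\succeq 0$ also model items that complement each other \cite{GBDK19}. When the items fall into $p$ categories and we want exactly $k_l$ of them from category $l$, we condition on these quotas. Kathuria and Deshpande \cite{KD16} call the resulting distribution a Partition-DPP.

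For symmetric kernels, sampling from it is now understood. The exact sampler in \cite{KD16} takes time $m^{O(p)}$, and that paper asks for time polynomial in $p$. Celis et al.\ \cite{CDKSV17} showed that the partition function is $\#$P-hard for unbounded $p$, by relating it to mixed discriminants. In 2026, a fully polynomial randomized approximation scheme (FPRAS) was found for the common bases of two matroids \cite{OAIbases,CL26}. The theorem of Chen and Liu \cite{CL26} allows weights with log-concave generating polynomials, so it covers symmetric DPPs under all matroid constraints.

Much less is known for nonsymmetric kernels. Alimohammadi et al.\ \cite{AASV21} give a rapidly mixing walk under one cardinality constraint, and the coefficient extraction in \cite{KD16,CDKSV17} still works for constant $p$. To go further, we measure the skew part of $K$ against its symmetric part by the \emph{skew ratio} $\rho(K)$, defined in Section~2. The generating polynomial is log-concave when $\rho(K)\le 1$, so \cite{CL26} reaches that far. Log-concavity can fail at every larger value (see the appendix).

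The following examples have both many parts and a large skew part.
\begin{enumerate}
\item A store recommends a bundle with one product from each of many departments. Similar products should repel, but a camera should strongly attract a lens that fits it.
\item Take the half-edges of a graph as items, and ask for one item at each vertex. Let $K$ be block diagonal, with the block $\left(\begin{smallmatrix}a&1\\-1&a\end{smallmatrix}\right)$ on each edge, so that $\rho(K)=1/a$. The partition function is a sum over matchings in which each unmatched vertex $v$ has weight $a\deg(v)$. This is a monomer-dimer model on an arbitrary graph, as studied by Jerrum and Sinclair \cite{JS89}. At $a=0$ it counts perfect matchings.
\end{enumerate}

Two natural approaches do not handle such kernels. One could sample using the symmetric part and correct by rejection, but the two weights of a $k$-set can differ by a factor of $(1+\rho^2)^{k/2}$. One could also try the canonical paths of \cite{JS89}. These exchange alternating paths between two matchings without changing the product of their weights, and general determinants have no such exchange.

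Our main result is an approximate sampler and an approximation scheme for Partition-DPPs, in time polynomial in the input size and $\rho(K)$, for any number of parts. It needs no assumption on the condition number. For kernels with huge or infinite skew ratio, we give a second bound in terms of the weight of sets that nearly meet the quotas. For subsets of even size, this bound is polynomial after a small random perturbation. We do not obtain worst-case polynomial time for all kernels. By the second example, that would contain the recent FPRAS for perfect matchings in general graphs \cite{OAImatch}.

Our algorithm follows the plan of Chen and Liu \cite{CL26}: soften the constraint, prove rapid mixing for all external fields, and tune the fields until the constraint usually holds. Both the mixing and the tuning need new proofs without log-concavity. The main new step is Theorem~\ref{thm:gap}, which applies to every skew-symmetric matrix. It analyzes the flip--repair walk, which Anari \cite{Anari26} studied for skew-determinantal measures without constraints. The product bases in its proof come from quantum information, in particular from Walgate et al.\ \cite{WSHV00} and Gupta, He and O'Donnell \cite{GHO25}. For the tuning we use half-plane stability, as in \cite{AASV21}, and a contraction argument of Lee--Yang type \cite{BB09}. Our results are theoretical, and the appendix contains complete proofs.

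\section{Setup and basic definitions}

We write $[m]=\{1,\dots,m\}$, $\oplus$ for symmetric difference, and $X\oplus e$ for $X\oplus\{e\}$. For a square matrix $K$, the principal submatrix on $S$ is $K_S$, and $\det(K_\emptyset)=1$. For a rectangular matrix $U$, the submatrix of columns in $T$ is $U_{*T}$. All inputs are rational, and $L$ denotes their total bit length.

\begin{definition}{(Kernel and Skew Ratio)}
A \emph{kernel} is a real matrix $K=\Sigma+A$, where $\Sigma$ is symmetric positive semidefinite and $A^\top=-A$. Its \emph{skew ratio} $\rho(K)$ is the least $\rho\ge0$ such that
\[
|\im(v^*Kv)|\le\rho\,\re(v^*Kv)\qquad\text{for all }v\in\mathbb{C}^m,
\]
and is $\infty$ if there is no such $\rho$.
\end{definition}

Kernels have nonnegative principal minors (see \eqref{eq:hidden}). Symmetric kernels have skew ratio $0$. If $\Sigma$ is invertible, then $\rho(K)=\|\Sigma^{-1/2}A\Sigma^{-1/2}\|$. In particular, $\rho(K+\sigma I)\le\norm{A}/\sigma$ for every kernel and every $\sigma>0$. For any real matrix $E$, the matrix $E^\top KE$ is a kernel with skew ratio at most $\rho(K)$.

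\begin{definition}{(Constrained DPPs)}
Given a partition $[m]=\PP_1\uplus\dots\uplus\PP_p$ and quotas $0\le k_l\le|\PP_l|$ with sum $k\ge1$, call $S$ \emph{feasible} if $|S\cap\PP_l|=k_l$ for all $l$. The \emph{Partition-DPP} gives weight $\det(K_S)$ to each feasible $S$.

Given $U\in\R^{k\times m}$ of rank $k$, put $\nu(S)=\det(U_{*S})^2$ if $|S|=k$, and $\nu(S)=0$ otherwise. The \emph{$U$-constrained DPP} gives weight $\det(K_S)\nu(S)$ to each $S$.

In both cases, the \emph{partition function} $Z$ is the total weight, and probabilities are weights divided by $Z$.
\end{definition}

If $U$ is totally unimodular, then $\nu$ is the indicator of the bases of a regular matroid. Spanning tree constraints are an example.

Partition constraints reduce to the second form by \emph{copying}. Give part $\PP_l$ a set of $k_l$ slots, and make one copy of each of its items for each of these slots. There are $m'\le m^2$ copies. Let $K'=E^\top KE$, where $E$ is the item--copy incidence matrix, and let $U$ be the slot--copy incidence matrix. Then $\nu$ is the indicator of choosing one copy per slot. A principal minor of $K'$ vanishes if it uses two copies of one item, and otherwise equals the corresponding minor of $K$. So each feasible set is represented exactly $\prod_l k_l!$ times, and $\rho(K')\le\rho(K)$.

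A real skew-symmetric matrix $N$ satisfies $\det(N_X)=\Pf(N_X)^2$, where the Pfaffian is $1$ for $X=\emptyset$ and $0$ for odd $|X|$. We use the following classical identity.

\begin{theorem}[see Dress and Wenzel \cite{DW95}]\label{thm:wick}
Let $N$ be skew-symmetric, and let $X,Y$ be index sets of odd size with $X\oplus Y=\{e_1<\dots<e_r\}$. Then
\[
\sum_{i=1}^r(-1)^i\,\Pf(N_{X\oplus e_i})\,\Pf(N_{Y\oplus e_i})=0 .
\]
\end{theorem}

\begin{definition}{(Penalized Pfaffian Distribution)}\label{def:pen}
Let $N\in\R^{n\times n}$ be skew-symmetric. Fix a partition of $[n]$ into blocks $Q_j$, a reference set $X_0\subseteq[n]$ of even size, and penalties $\eps_j\in(0,1]$. A set $X$ \emph{violates} block $j$ if $|(X\oplus X_0)\cap Q_j|$ is odd. The penalized Pfaffian distribution is
\[
\pi(X)\propto\det(N_X)\,g(X),\qquad\text{where}\quad g(X)=\prod_{j\,:\,X\text{ violates block }j}\eps_j .
\]
\end{definition}

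\begin{algorithm}[tb]
\caption{One step of the flip--repair walk}\label{alg:walk}
\begin{algorithmic}
\STATE {\bfseries Input:} A set $X\subseteq[n]$ with $\pi(X)>0$
\STATE Choose $e\in[n]$ uniformly and let $R\leftarrow X\oplus e$.
\STATE Choose $f\in[n]$ with probability proportional to $\pi(R\oplus f)$.
\STATE {\bfseries return} $R\oplus f$
\end{algorithmic}
\end{algorithm}

\section{Main Results}

We begin with the algorithm whose running time depends on the skew ratio, and then turn to kernels for which this ratio is too large.

\subsection{Partition-DPPs with nonsymmetric kernels}

\begin{theorem}\label{thm:main}
Consider a Partition-DPP with any number of parts, or a $U$-constrained DPP. Given an integer $\rho\ge\rho(K)$ and $\delta\in(0,1)$, randomized algorithms can do the following.
\begin{enumerate}
\item[(a)] If $Z>0$, sample within total variation distance $\delta$, in time polynomial in $L$, $\rho$ and $\log(1/\delta)$.
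\item[(b)] Output a number that lies in $[(1-\delta)Z,(1+\delta)Z]$ with probability at least $3/4$, in time polynomial in $L$, $\rho$ and $1/\delta$.
\end{enumerate}
\end{theorem}

By copying, it suffices to treat $U$-constrained DPPs. We let the kernel choose a set $S$ and the constraint choose a set $T$, and we penalize their disagreement. Given penalties $\eps\in(0,1]^m$ and \emph{prices} $\lambda\in(0,\infty)^m$, the \emph{relaxed distribution} is
\begin{equation}\label{eq:relax}
\Pr(S,T)=\frac{\det(K_S)\,\nu(T)}{Z(\eps,\lambda)}\prod_{i\in S\setminus T}\eps_i\lambda_i\prod_{i\in T\setminus S}\frac{\eps_i}{\lambda_i},
\end{equation}
where $Z(\eps,\lambda)$ normalizes it. A scalar in place of $\eps$ or $\lambda$ stands for a constant vector. Conditioning on $S=T$ gives the $U$-constrained DPP, whatever the penalties and prices. So we must sample from \eqref{eq:relax}, and we must make the event $S=T$ likely.

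For the first task we need a fact about arbitrary vectors. Call a matrix $M$ indexed by $\{0,1\}^d$ \emph{swap-invariant} if $M(x,y)$ is unchanged when we exchange $x_j$ with $y_j$, for any one coordinate $j$.

\begin{lemma}\label{lem:reflect}
For any two real unit vectors $a,b$ indexed by $\{0,1\}^d$, there is a swap-invariant orthogonal matrix $M$ with $Ma=b$ and $Mb=a$.
\end{lemma}
\begin{proof}(\textit{Sketch.}) Rotate one coordinate at a time to find an orthonormal basis of product vectors in which $a$ and $b$ agree up to signs. The matrix $M$ applies those signs.
\end{proof}

\begin{theorem}\label{thm:gap}
For every penalized Pfaffian distribution on subsets of $[n]$ with all penalties at least $\eps$, the flip--repair walk is reversible, has nonnegative eigenvalues, and has spectral gap at least $\eps^4/n^3$.
\end{theorem}
\begin{proof}(\textit{Sketch.}) The penalty $g$ is itself a squared Pfaffian, so $\pi$ arises from one Pfaffian on two copies of $[n]$ that are required to agree. We compare the means of a function under the two values of one coordinate by inserting the function into Theorem~\ref{thm:wick}. We then pair the resulting matrix with the reflection from Lemma~\ref{lem:reflect}. Swap-invariance cancels every term except the difference of the means, and orthogonality bounds that difference by the Dirichlet form.
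\end{proof}

\begin{lemma}\label{lem:relax}
For every kernel, even with $\rho(K)=\infty$, we can sample from \eqref{eq:relax} within total variation distance $\delta$ in time polynomial in $L$, $1/\min_i\eps_i$, $\log(1/\delta)$ and the bit length of $(\eps,\lambda)$.
\end{lemma}

The running time depends on the prices only through their bit length, so exponentially large prices are affordable. The skew ratio enters only in the second task. Let $p_i^+=\Pr(i\in S\setminus T)$ and $p_i^-=\Pr(i\in T\setminus S)$ under \eqref{eq:relax}. The next lemma says that an item cannot often be in error in both directions.

\begin{lemma}\label{lem:onesided}
If $\rho(K)\le\rho<\infty$ and all penalties equal $\eps\in(0,1]$, then for all prices and all $i$,
\[
p_i^+\,p_i^-\le\eps^2(1+\rho^2)/4 .
\]
\end{lemma}
\begin{proof}(\textit{Sketch.}) Summing out the other items leaves a quadratic with no zeros in a sector wider than the right half-plane. This bounds the product of its outer coefficients in terms of its middle coefficient.
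\end{proof}

If $p_i^+$ is noticeable, halving $\lambda_i$ therefore removes more weight than it adds. The total weight can never fall below $Z$, so there can be only polynomially many such corrections. This gives Algorithm~\ref{alg:main}. The number of rounds $J$ is specified in the appendix.

\begin{algorithm}[tb]
\caption{Sampling from constrained nonsymmetric DPPs}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} Kernel $K$, matrix $U$, integer $\rho\ge\rho(K)$
\STATE {\bfseries Output:} An approximate sample from the $U$-constrained DPP
\STATE Let $\eps$ be the largest power of $1/2$ that is at most $1/(8m(1+\rho))$, and let $\lambda\leftarrow 1$.
\FOR{$J$ rounds}
\STATE Estimate all $p_i^+$ and $p_i^-$ within $1/(16m)$, using Lemma~\ref{lem:relax}.
\IF{the estimate of some $p_i^+$ exceeds $3/(16m)$}
\STATE Halve $\lambda_i$ for one such $i$.
\ELSIF{the estimate of some $p_i^-$ exceeds $3/(16m)$}
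\STATE Double $\lambda_i$ for one such $i$.
\ELSE
\STATE Draw $(S,T)$ from \eqref{eq:relax} until $S=T$, and {\bfseries return} $S$.
\ENDIF
\ENDFOR
\STATE {\bfseries return} ``$Z=0$''
\end{algorithmic}
\end{algorithm}

\subsection{Kernels of unbounded skew ratio}

Define the \emph{quota distance} of $S$ as $\sum_l\big||S\cap\PP_l|-k_l\big|$. Let $W_d$ be the sum of $\det(K_S)$ over the sets at quota distance $d$, so that $W_0$ is the partition function. Jerrum and Sinclair \cite{JS89} count perfect matchings when near-perfect ones are at most polynomially more numerous. The analogous statement holds for all Partition-DPPs.

\begin{theorem}\label{thm:ratio}
Consider a Partition-DPP with any kernel and $W_0>0$. Given an integer $\tau\ge(W_0+W_1+W_2)/W_0$, both conclusions of Theorem~\ref{thm:main} hold with $\tau$ in place of $\rho$.
\end{theorem}
\begin{proof}(\textit{Sketch.}) The polynomial $\eps\mapsto Z(\eps,1)$ has no zeros in the open right half-plane. Its first three coefficients therefore control its growth, and $S=T$ is likely at an inverse polynomial penalty.
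\end{proof}

This ratio is polynomial for most kernels near any given one, even if the symmetric part is zero.

\begin{theorem}\label{thm:smooth}
Let $K$ be a kernel with entries in $[-1,1]$, and fix a partition constraint with $k$ even. Let $\sigma,\eta\in(0,1]$ be rational, and let $B\ge m^2/\eta$ be an integer. Let $G$ be skew-symmetric, with independent entries above the diagonal that are uniform on $\{j\sigma/B: j\in\mathbb{Z},\ |j|\le B\}$. With probability at least $1-\eta$, the kernel $K+G$ has $W_0>0$, and both conclusions of Theorem~\ref{thm:main} hold for it with $1/(\sigma\eta)$ in place of $\rho$.
\end{theorem}

The parity assumption is needed, because a skew-symmetric kernel gives weight zero to every set of odd size.

\section*{Conclusions and Future Work}

Nonsymmetric DPPs can be sampled and approximately normalized under any number of partition constraints, well beyond the range in which they are log-concave. Two questions remain. The first is whether the dependence on $\rho$ can be made polylogarithmic. Our mixing bound already holds for all kernels, so the obstacle is in making $S=T$ likely. The second is whether Theorem~\ref{thm:main} extends to all matroids. Some dependence on $\rho$ is necessary there. Kernels as in our second example, with $a=0$, express matroid parity, which needs exponentially many independence queries \cite{JK82}.

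\small
\normalsize

\section*{APPENDIX}

\subsection*{A Complexity Theoretic Barrier beyond Our Kernels}

Any matrix with nonnegative principal minors defines a DPP. Without the assumption $K+K^\top\succeq0$, it is NP-hard even to decide whether a Partition-DPP has $Z>0$. Take an instance of exact cover by $3$-sets, and create three items for each triple, one for each of its elements. Let $K$ be the permutation matrix that cycles the three items of each triple. Then $\det(K_S)$ is $1$ if $S$ is a union of triples, and $0$ otherwise. Group the items by element and set every quota to one. Now $Z$ is the number of exact covers.

\subsection*{The Range of Log-Concavity}

For $x>0$, the Hessian of $\log\det(I+\diag(x)K)$ has entries $-P_{ij}P_{ji}$, where $P=K(I+\diag(x)K)^{-1}$. For $v=(I+\diag(x)K)u$ we have $v^*Pv=u^*Ku+(Ku)^*\diag(x)(Ku)$. So $P$ is a kernel and $\rho(P)\le\rho(K)$. If $\rho(K)\le1$, the symmetric and skew parts of $P$ satisfy $\Sigma_P+\mathrm{i}A_P\succeq0$. The matrix $(P_{ij}P_{ji})$ is the real part of the entrywise square of $\Sigma_P+\mathrm{i}A_P$, so it is positive semidefinite by the Schur product theorem. This proves log-concavity.

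For $K=\left(\begin{smallmatrix}1&\rho\\-\rho&1\end{smallmatrix}\right)$, which has skew ratio $\rho$, the Hessian at $x=0$ has the eigenvalue $\rho^2-1$. So log-concavity fails near $0$ whenever $\rho>1$.

\subsection*{The Flip--Repair Walk}

\begin{proof}(of Lemma~\ref{lem:reflect})
A \emph{product vector} has the form $z(x)=\prod_j z_j(x_j)$. We claim that whenever $\norm a=\norm b$, there is an orthonormal basis of real product vectors $z$ with $|\langle z,a\rangle|=|\langle z,b\rangle|$. This is a real variant of \cite[Corollary 7]{GHO25}, and the induction follows \cite{WSHV00}.

The claim is clear for $d=0$. For $d\ge1$, put $a_\theta=\cos\theta\,a(0,\cdot)+\sin\theta\,a(1,\cdot)$, and define $b_\theta$ likewise. The continuous function $\xi(\theta)=\norm{a_\theta}^2-\norm{b_\theta}^2$ satisfies
\[
\xi(\theta)+\xi(\theta+\pi/2)=\norm a^2-\norm b^2=0 .
\]
So $\xi(\theta)=\xi(\theta+\pi/2)=0$ for some $\theta$. Apply induction to $(a_\theta,b_\theta)$ and to $(a_{\theta+\pi/2},b_{\theta+\pi/2})$. Tensor the first basis with $(\cos\theta,\sin\theta)$ and the second with $(-\sin\theta,\cos\theta)$. Their union proves the claim.

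Choose signs $s_z$ with $s_z\langle z,a\rangle=\langle z,b\rangle$, and let $M=\sum_z s_z zz^\top$. This matrix is orthogonal and exchanges $a$ and $b$. It is swap-invariant because each $z(x)z(y)=\prod_j z_j(x_j)z_j(y_j)$ is.
\end{proof}

\begin{proof}(of Theorem~\ref{thm:gap})
Relabel the indices so that the blocks are intervals. We identify subsets of $[n]$ with bit strings.

\emph{Step 1: the penalty is a determinant.}
Define a skew-symmetric matrix $C$ as follows. For $e<f$, let $C_{ef}=1$ if $e$ and $f$ are in the same block. Let $C_{ef}=\sqrt{\eps_j\eps_l}$ if they are in different blocks $Q_j$ and $Q_l$. We claim that
\begin{equation}\label{eq:C}
\det(C_Y)=\prod_{j\,:\,|Y\cap Q_j|\text{ odd}}\eps_j\qquad\text{for even }|Y|.
\end{equation}
Suppose two consecutive elements $e<f$ of $Y$ are in one block. Their rows in $C_Y$ agree outside columns $e$ and $f$. Subtract row $e$ from row $f$, and column $e$ from column $f$. The only nonzero entries left in row and column $f$ are $-1$ and $1$, at index $e$. Hence $\det(C_Y)=\det(C_{Y\setminus\{e,f\}})$.

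Repeating this leaves one element from each block that $Y$ meets oddly. Dividing each remaining row and column by its $\sqrt{\eps_j}$ gives the skew-symmetric matrix of even order with ones above the diagonal. That matrix has determinant $1$, by the same reduction. This proves \eqref{eq:C}, and so $g(X)=\det(C_{X\oplus X_0})$ for even $|X|$.

\emph{Step 2: two copies.}
Let $\widetilde N$ be the direct sum of $N$, on the indices $1,\dots,n$, and $C$, on new indices $1',\dots,n'$. Order the indices as $1<1'<2<2'<\dots$. Identify a pair $(X,Y)$ with $X\cup Y'$, and put
\[
\Psi(X,Y)=c\cdot\Pf\big(\widetilde N_{X\cup(Y\oplus X_0)'}\big),
\]
where $c^{-2}$ is the normalizing constant of $\pi$. Then $\Psi(X,Y)^2=c^2\det(N_X)\det(C_{Y\oplus X_0})$, which vanishes unless $|X|$ and $|Y|$ are both even. One flip changes $g$ by a factor of at most $1/\eps$. Therefore
\begin{equation}\label{eq:psi}
\Psi(X,X)^2=\pi(X),\qquad\Psi(X,Y)^2\le\eps^{-2}\pi(X)\quad\text{if }|X\oplus Y|\le2 .
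\end{equation}
Shifting two sets by $X_0'$ preserves their parities and their symmetric difference. So $\Psi$ satisfies the identity in Theorem~\ref{thm:wick}.

\emph{Step 3: the Dirichlet form.}
Let $h$ be a real function on the even sets. For odd $R$, let $\bar\pi(R)=\sum_e\pi(R\oplus e)$, and extend $h$ by the local mean $h(R)=\sum_e\pi(R\oplus e)h(R\oplus e)/\bar\pi(R)$. Take $h(R)=0$ if $\bar\pi(R)=0$. For every $R$, put
\[
V(R)=\sum_e\pi(R\oplus e)\big(h(R\oplus e)-h(R)\big)^2 ,
\]
which is zero for even $R$. The transition matrix $P$ satisfies
\[
\pi(X)P(X,Y)=\frac1n\sum_R\frac{\pi(X)\pi(Y)}{\bar\pi(R)},
\]
where $R$ runs over the sets at distance one from both $X$ and $Y$. Hence $P$ is reversible, and
\[
\langle h,Ph\rangle_\pi=\frac1n\sum_{R\text{ odd}}\bar\pi(R)h(R)^2\ge0,\qquad
\langle h,(I-P)h\rangle_\pi=\frac1n\sum_R V(R).
\]
It remains to prove that $\Var_\pi(h)\le n^2\eps^{-4}\sum_R V(R)$.

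For a prefix $w$, let $\pi(w)$ be its probability, and let $\mu_w$ be the conditional mean of $h$ given $w$. Revealing the bits in order gives
\begin{equation}\label{eq:var}
\Var_\pi(h)=\sum_{t=1}^n\ \sum_{w\in\{0,1\}^{t-1}}\frac{\pi(w0)\pi(w1)}{\pi(w)}\,(\mu_{w0}-\mu_{w1})^2,
\end{equation}
where terms with $\pi(w0)\pi(w1)=0$ are omitted.

\emph{Step 4: two expressions for one matrix.}
Fix $t$ and $w$ that occur in \eqref{eq:var}. Let $x,y$ range over bit strings on the positions $t+1,\dots,n$. Define
\[
a(x)=\Psi(w0x,w0x),\qquad b(x)=\Psi(w1x,w1x),\qquad R_x=(w1x,w0x),\qquad R'_y=(w0y,w1y).
\]
Then $\norm a^2=\pi(w0)$ and $\norm b^2=\pi(w1)$. The sets $R_x$ and $R'_y$ have odd size. Their symmetric difference consists of the pairs $\{j,j'\}$ for $j$ in $D(x,y)=\{t\}\cup\{j>t:x_j\ne y_j\}$. Unprimed and primed indices alternate in it, so Theorem~\ref{thm:wick} gives
\begin{equation}\label{eq:wick}
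\sum_{j\in D(x,y)}\Big[\Psi(R_x\oplus j)\Psi(R'_y\oplus j)-\Psi(R_x\oplus j')\Psi(R'_y\oplus j')\Big]=0 .
\end{equation}
Let $\Phi(X,Y)=h(X)\Psi(X,Y)$, and define the matrix
\begin{equation}\label{eq:G1}
\Gamma(x,y)=\sum_{j\in D(x,y)}\Big[\Phi(R_x\oplus j)\Psi(R'_y\oplus j)-\Phi(R_x\oplus j')\Psi(R'_y\oplus j')\Big].
\end{equation}
Subtract $h(w1x)$ times \eqref{eq:wick}. The primed terms vanish, since flipping $j'$ does not change the first component of $R_x$. We obtain
\begin{equation}\label{eq:G2}
\Gamma(x,y)=\sum_{j\in D(x,y)}u_j(x)\,v_j(y),
\end{equation}
where
\[
u_j(x)=\big(h(w1x\oplus j)-h(w1x)\big)\Psi(R_x\oplus j),\qquad v_j(y)=\Psi(R'_y\oplus j).
\]

\emph{Step 5: pairing with the reflection.}
Apply Lemma~\ref{lem:reflect} to $a/\norm a$ and $b/\norm b$. We evaluate $\langle M,\Gamma\rangle=\sum_{x,y}M(x,y)\Gamma(x,y)$ in two ways.

First use \eqref{eq:G1}. Suppose $j>t$ and $x_j\ne y_j$. Exchanging $x_j$ with $y_j$ flips both $j$ and $j'$ in each of $R_x$ and $R'_y$. This exchanges the two products in the $j$th bracket, so the bracket changes sign. Since $M$ is swap-invariant, the total contribution of every $j>t$ is zero. The bracket for $j=t$ is
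\[
h(w0x)\,a(x)\,b(y)-h(w1x)\,b(x)\,a(y).
\]
Using $Mb=(\norm b/\norm a)\,a$ and $Ma=(\norm a/\norm b)\,b$, we get
\begin{equation}\label{eq:exact}
\langle M,\Gamma\rangle=\norm a\norm b\,(\mu_{w0}-\mu_{w1}).
\end{equation}

Now use \eqref{eq:G2}. The index $t$ contributes $u_t^\top Mv_t$. For $j>t$, split $u_j=u_j^0+u_j^1$ and $v_j=v_j^0+v_j^1$ according to bit $j$ of the argument. Then $j$ contributes $(u_j^0)^\top Mv_j^1+(u_j^1)^\top Mv_j^0$. Since $M$ is orthogonal, Cauchy--Schwarz bounds each contribution by $\norm{u_j}\norm{v_j}$ in absolute value. Hence
\begin{equation}\label{eq:cs}
\langle M,\Gamma\rangle^2\le\Big(\sum_{j\ge t}\norm{u_j}^2\Big)\Big(\sum_{j\ge t}\norm{v_j}^2\Big).
\end{equation}
In each of $R_x\oplus j$ and $R'_y\oplus j$, the two components differ in at most two positions. For fixed $j\ge t$, the strings $w0y\oplus j$ are distinct and begin with $w$. So \eqref{eq:psi} gives
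\[
\sum_{j\ge t}\norm{u_j}^2\le\eps^{-2}\sum_xV(w1x),\qquad\sum_{j\ge t}\norm{v_j}^2\le n\,\eps^{-2}\pi(w).
\]
Together with \eqref{eq:exact} and \eqref{eq:cs}, these bounds give
\[
\frac{\pi(w0)\pi(w1)}{\pi(w)}\,(\mu_{w0}-\mu_{w1})^2\le n\,\eps^{-4}\sum_xV(w1x).
\]
For each $t$, a set has the form $w1x$ in at most one way. Summing in \eqref{eq:var} gives $\Var_\pi(h)\le n^2\eps^{-4}\sum_RV(R)$, as required.
\end{proof}

\subsection*{Partition-DPPs with Nonsymmetric Kernels}

We first write the minors of a kernel as sums of squared Pfaffians. Symmetric Gaussian elimination gives $\Sigma=VV^\top$, where $V$ is $m\times m$ and each column is a rational vector times the square root of a nonnegative rational. Let
\[
N^{(1)}=\begin{pmatrix}A&V\\-V^\top&0\end{pmatrix},
\]
indexed by the $m$ items and by $m$ \emph{hidden} indices. Its principal minors are rational and computable in polynomial time. Write $V_{S*}$ for the rows of $V$ in $S$. Taking a Schur complement, and then expanding the identity block, gives
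\begin{equation}\label{eq:hidden}
\det(K_S)=\det\begin{pmatrix}A_S&V_{S*}\\-V_{S*}^\top&I\end{pmatrix}=\sum_H\Pf\big(N^{(1)}_{S\cup H}\big)^2,
\end{equation}
where $H$ runs over the sets of hidden indices.

\begin{proof}(of Lemma~\ref{lem:relax})
Find $T_0$ with $\nu(T_0)>0$. Row operations on $U$ only rescale $\nu$, so we may assume that $U=(I\mid U_1)$, with the identity in the columns $T_0$. On a new copy $\{\bar1,\dots,\bar m\}$ of the items, define
\[
N^{(2)}=\begin{pmatrix}0&U_1\\-U_1^\top&0\end{pmatrix}.
\]
Its principal minor on $T\oplus T_0$ vanishes unless $|T|=k$. If $|T|=k$, it is the squared minor of $U_1$ with rows $T_0\setminus T$ and columns $T\setminus T_0$. In both cases it equals $\nu(T)$.

Let $N$ be the direct sum of $N^{(1)}$ and $N^{(2)}$, and encode $(S,H,T)$ as $X=S\cup H\cup\{\bar i:i\in T\oplus T_0\}$. Use the blocks $\{i,\bar i\}$ with penalties $\eps_i$, and one block of all hidden indices with penalty $1$. Let $X_0$ consist of the items in $T_0$ and any $k$ hidden indices. Then $X$ violates $\{i,\bar i\}$ exactly when $i\in S\oplus T$.

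Up to a constant, the price factor $\prod_{i\in S}\lambda_i\prod_{i\in T}\lambda_i^{-1}$ is a product of fixed positive numbers over the elements of $X$. So it can be absorbed by scaling the rows and columns of $N$. By \eqref{eq:hidden}, the relaxed distribution is thus a marginal of a penalized Pfaffian distribution $\pi$ on $3m$ indices.

The weights of $\pi$ are rationals of polynomial bit length, computable in polynomial time. We have $\pi(\emptyset)>0$, so $\log(1/\pi(\emptyset))$ is polynomial. Start the walk at $\emptyset$. By Theorem~\ref{thm:gap} and Cauchy--Schwarz, its total variation distance from $\pi$ after $r$ steps is at most
\[
\tfrac12\,\pi(\emptyset)^{-1/2}\exp\big(-r\min\nolimits_i\eps_i^4/(3m)^3\big).\qedhere
\]
\end{proof}

The next lemma is the quadratic case of the Grace--Walsh--Szeg\H{o} theorem (see \cite{BB09}).

\begin{lemma}\label{lem:gws}
Suppose $c_0+c_1s+c_2s^2$ has no zero in an open half-plane $\HH$. If $s_0$ and $1/s_0$ lie in $\HH$ and $s_0+1/s_0=2/\eps$, then $c_1+\eps(c_0+c_2)\ne0$.
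\end{lemma}
\begin{proof}
Factor the polynomial as $\ell_1\ell_2$, with both factors of degree at most one. The ratio $r=\ell_1/\ell_2$ is a constant or a M\"obius map, and $r(\HH)$ omits $0$ and $\infty$. So $r(\HH)$ is a point, a disc or a half-plane, and is convex. Thus $r(s_0)+r(1/s_0)\ne0$. Finally,
\[
c_0+c_1/\eps+c_2=\tfrac12\,\ell_2(s_0)\,\ell_2(1/s_0)\big(r(s_0)+r(1/s_0)\big).\qedhere
\]
\end{proof}

\begin{proof}(of Lemma~\ref{lem:onesided})
Put $\gamma=\pi/2-\arctan\rho$, so that $\sin^2\gamma=1/(1+\rho^2)$. For $|\phi|<\gamma$, let $\HH_\phi=\{s:\re(e^{-\mathrm{i}\phi}s)>0\}$. This half-plane contains the positive reals. By the principal minor expansion and the Cauchy--Binet formula,
\begin{align*}
F(x,z)&:=\sum_{S,T}\det(K_S)\,\nu(T)\prod_{j\in S}\lambda_jx_j\prod_{j\in T}\lambda_j^{-1}\prod_{j\notin T}z_j\\
&=\Big(\prod_j\lambda_jx_jz_j\Big)\det\Big(\diag\big(\tfrac1{\lambda_jx_j}\big)+K\Big)\det\Big(U\diag\big(\tfrac1{\lambda_jz_j}\big)U^\top\Big).
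\end{align*}
Suppose all variables lie in $\HH_\phi$. Then $e^{\mathrm{i}\phi}/x_j$ and $e^{\mathrm{i}\phi}/z_j$ have positive real parts. Also $\re(e^{\mathrm{i}\phi}v^*Kv)\ge0$ for all $v$, by the definition of the skew ratio. After multiplication by $e^{\mathrm{i}\phi}$, both matrices above have positive definite Hermitian parts. So $F$ has no zero with all variables in $\HH_\phi$.

To \emph{sum out} item $j$, write $F=F_{00}+x_jF_{10}+z_jF_{01}+x_jz_jF_{11}$, and replace it by
\[
F_{10}+F_{01}+\eps(F_{00}+F_{11}).
\]
The terms $F_{00}$ and $F_{11}$ correspond to $j\in T\setminus S$ and $j\in S\setminus T$, so this applies the penalty of item $j$. The result again has no zero with all variables in $\HH_\phi$. To see this, fix the other variables, set $x_j=z_j=s$, and apply Lemma~\ref{lem:gws}. A positive real $s_0$ exists because $\eps\le1$.

Sum out every item except $i$, set $x_i=z_i=s$, and divide by $Z(\eps,\lambda)$. We get $c_0+c_1s+c_2s^2$ with
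\[
c_0=p_i^-/\eps,\qquad c_1=1-p_i^+-p_i^-,\qquad c_2=p_i^+/\eps .
\]
Since $\phi$ was arbitrary, this polynomial has no nonzero root with $|\arg s|<\pi/2+\gamma$. If $c_1^2<4c_0c_2$, its roots have arguments $\pm\theta$, where $\cos\theta=-c_1/(2\sqrt{c_0c_2})$. Then $\theta\ge\pi/2+\gamma$ gives $c_1^2\ge4c_0c_2\sin^2\gamma$. This inequality also holds if $c_1^2\ge4c_0c_2$. As $0\le c_1\le1$, the lemma follows.
\end{proof}

\begin{proof}(of Theorem~\ref{thm:main})
By copying, we may assume that the DPP is $U$-constrained. Let $\Delta$ be a common denominator of the entries of $K$ and $U$. If $Z>0$, then $Z\ge\Delta^{-3k}$. Also, for all prices,
\[
Z\le Z(\eps,\lambda),\qquad\text{and}\qquad Z(\eps,1)\le Z(1,1)=\det(I+K)\det(UU^\top).
\]
Run Algorithm~\ref{alg:main} with $J=1+\lceil32m\ln(\Delta^{3k}Z(1,1))\rceil$, which is polynomial in $L$. All prices are powers of two between $2^{-J}$ and $2^J$. By Lemma~\ref{lem:relax} and Hoeffding's inequality, polynomial time suffices to make all estimates accurate, except with probability $\delta/10$. Assume that they are accurate.

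Suppose a round halves $\lambda_i$. Then $p_i^+\ge1/(8m)$, so Lemma~\ref{lem:onesided} gives
\[
p_i^-\le2m\,\eps^2(1+\rho^2)\le\frac1{32m}.
\]
The update multiplies $Z(\eps,\lambda)$ by
\[
1-\frac{p_i^+}2+p_i^-\le1-\frac1{32m}.
\]
The same bound holds when a price is doubled. If $Z>0$, then $J$ updates would bring $Z(\eps,\lambda)$ below $Z$. So the algorithm reaches its last branch.

In that branch all $p_i^\pm\le1/(4m)$, and therefore $\Pr(S=T)\ge1/2$. In particular, the branch is never reached if $Z=0$, and the answer ``$Z=0$'' is then correct. For (a), stop the final rejection loop after $O(\log(2/\delta))$ draws, and make each draw accurate enough that the total error is at most $\delta$.

For (b), output $0$ if the algorithm reports $Z=0$. Otherwise, use the identity $Z=Z(\eps,\lambda)\Pr(S=T)$ at the final prices. Move from $(1,1)$ to $(\eps,\lambda)$ in steps that each change one penalty or one price by a factor of two. The number $r$ of steps is polynomial, and all penalties stay at least $\eps$. The ratio of consecutive normalizing constants is the mean, under a relaxed distribution, of a computable variable with values in $[1/2,2]$. By Lemma~\ref{lem:relax} and Hoeffding's inequality, we can estimate these $r$ ratios and $\Pr(S=T)$, each within relative error $\delta/(4(r+1))$, with total failure probability at most $1/10$. Their product with the known value $Z(1,1)$ is the required estimate.
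\end{proof}

\subsection*{Kernels of Unbounded Skew Ratio}

\begin{proof}(of Theorem~\ref{thm:ratio})
Apply copying, and write $Z(\eps,1)=\sum_dZ_d\eps^d$ for the instance on $m'$ copies. Then $Z_0=W_0\prod_lk_l!$.

Consider a pair $(S',T')$ of positive weight with $|S'\oplus T'|\le2$. The copies in $S'$ belong to distinct items, and these form a set $S$ at quota distance at most $2$. Given $S$, there are at most $(2m'+1)^2$ choices for the pair $(S'\setminus T',T'\setminus S')$. The set $S'\cap T'$ then assigns distinct slots to the remaining items of $S$, in at most $\prod_lk_l!$ ways. Hence
\[
(Z_1+Z_2)/Z_0\le(2m'+1)^2\,\tau .
\]

With $\phi=0$, the nonvanishing of $F$ in the proof of Lemma~\ref{lem:onesided} holds for every kernel. If $\eps$ is complex with $\re\eps>0$, then both solutions of $s_0+1/s_0=2/\eps$ have positive real part. Summing out all items by Lemma~\ref{lem:gws} therefore shows that $Z(\eps,1)\ne0$ whenever $\re\eps>0$. (A related Lee--Yang theorem for projected free-fermion states appears in \cite{Gutz26}.)

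It follows that $Z(\eps,1)/Z_0$ is a product of factors $1+\alpha_j\eps+\beta_j\eps^2$ with $\alpha_j,\beta_j\ge0$. Comparing coefficients gives $\sum_j\alpha_j=Z_1/Z_0$ and $\sum_j\beta_j\le Z_2/Z_0$. So for $\eps\in(0,1]$,
\[
Z(\eps,1)\le Z_0\exp\big(\eps(Z_1+Z_2)/Z_0\big).
\]
Let $\eps$ be the largest power of $1/2$ that is at most $1/((2m'+1)^2\tau)$. With unit prices, we then have $\Pr(S=T)\ge1/e$. Rejection sampling and the product of ratios from the previous proof give (a) and (b).
\end{proof}

\begin{proof}(of Theorem~\ref{thm:smooth})
Write $\omega(S)=\det((K+G)_S)$, and let $N$ be the matrix $N^{(1)}$ of the kernel $K+G$. For items $e<f$, let $D_{ef}$ be the sum of $\omega(S\setminus\{e,f\})$ over the feasible sets $S$ that contain $e$ and $f$.

We first compare $D_{ef}$ with $W_0$. Fix all the randomness except $t=G_{ef}$. The vector of Pfaffians $\Pf(N_{S\cup H})$, over feasible $S$ and all hidden sets $H$, has the form $a+tb$. By \eqref{eq:hidden}, $\norm{a+tb}^2=W_0$ and $\norm b^2=D_{ef}$. Thus $W_0\ge(t-t_0)^2D_{ef}$ for some $t_0$ that does not depend on $t$. Moreover,
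\[
\Pr\Big(|t-t_0|<\frac{\sigma\eta}{m^2}\Big)\le\frac{2B\eta/m^2+1}{2B+1}\le\frac{3\eta}{2m^2}.
\]
For a fixed feasible $S$, the Pfaffian $\Pf(N_S)$ is a nonzero polynomial of degree $k/2$ in the entries of $G$. By the Schwartz--Zippel lemma, it vanishes with probability at most $m/(4B)\le\eta/4$. A union bound shows that, with probability at least $1-\eta$,
\begin{equation}\label{eq:anti}
W_0>0\qquad\text{and}\qquad D_{ef}\le\frac{m^4}{\sigma^2\eta^2}\,W_0\quad\text{for all }e<f .
\end{equation}

Next we prove two deletion inequalities. The row of $N$ indexed by an item $e$ has squared norm at most $5m$. For $e\in S$, expand $\Pf(N_{S\cup H})$ along this row, apply Cauchy--Schwarz, and sum over $H$. This gives
\begin{equation}\label{eq:del1}
\omega(S)\le5m\Big(m\,\omega(S\setminus\{e\})+\sum_{f\in S\setminus\{e\}}\omega(S\setminus\{e,f\})\Big).
\end{equation}
If $|S|$ is odd and $\omega(S)>0$, then $(K+G)_S$ has a real eigenvalue in $(0,2m]$, and all its eigenvalues have nonnegative real part. Its inverse therefore has trace at least $1/(2m)$. So
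\begin{equation}\label{eq:del2}
\omega(S)\le2m\sum_{f\in S}\omega(S\setminus\{f\})\qquad\text{for odd }|S| .
\end{equation}

Start from any $S$ at quota distance at most $2$. While some part exceeds its quota, apply \eqref{eq:del1} with $e$ in that part, and pass to a set of largest weight on the right side. This does not increase the quota distance. When no part exceeds its quota, the size is $k$, $k-1$ or $k-2$. If it is $k-1$, which is odd, apply \eqref{eq:del2} once in the same way.

We end at a set $S^*$ that is feasible, or is a feasible set with two items removed. At most four items were deleted in all. So $\omega(S)\le(10m^2)^4\,\omega(S^*)$, and each $S^*$ arises from at most $(m+1)^4$ sets $S$. By \eqref{eq:anti},
\[
W_0+W_1+W_2\le(10m^2)^4(m+1)^4\Big(W_0+\sum_{e<f}D_{ef}\Big)\le(10m^2)^4(m+1)^4\Big(1+\frac{m^6}{\sigma^2\eta^2}\Big)W_0 .
\]
Theorem~\ref{thm:ratio} now applies with $\tau$ polynomial in $m$ and $1/(\sigma\eta)$.
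\end{proof}

\end{document}
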